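\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LD}{\mathbb{L}^D}
\newcommand{\saw}{T_{\mathrm{SAW}}}
\newcommand{\val}{\mathrm{val}}

\title{Obstructions to Strong Spatial Mixing\\ in Codes from Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yin and Zhong approximated the capacities of two planar codes by proving strong spatial mixing (SSM) along self-avoiding walks. They asked for extensions to other constraints and to higher dimensions. We give limits on such extensions for translation-invariant binary codes that forbid two 1's at any of $\Delta$ prescribed differences. The dimension of such a code is the dimension spanned by its differences.

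Under the uniform distribution, no such code of sufficiently large dimension exhibits SSM. In every dimension from two on, SSM forces a constant fraction of the differences into a generalized arithmetic progression of bounded rank and size $O(\Delta)$. Along self-avoiding walks, SSM fails for every order of neighbors when the dimension is at least four or $\Delta\ge10^7$. For weighted codewords, the bounds that we obtain in terms of the dimension and of $\Delta$ are optimal up to a logarithmic and a constant factor, respectively.
\end{abstract}

\section{Introduction}

A hard constraint on $\Z^d$ forbids two 1's whose positions differ by an element of a finite set $D$. Its codewords are the independent sets of a lattice graph, and its capacity is the exponential growth rate of their number. The hard-square (HS), hard-hexagon (HH), read/write isolated memory (RWIM) and non-attacking kings (NAK) constraints are all of this form.

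The capacity can be approximated from a finite window when the uniform distribution on codewords exhibits \emph{strong spatial mixing} (SSM)~\cite{GaKa,MP}. A standard way to establish SSM is to prove it on the self-avoiding walk tree of Weitz~\cite{Weitz}. Weitz's own analysis covers graphs of degree at most five. Wang, Yin and Zhong~\cite{WYZ} reached HH and RWIM, which have degree six, by combining branching matrices with a choice of the order of neighbors. For NAK they found an order under which the tree lacks SSM. They closed by asking how the approach generalizes to other constraints and to higher dimensions.

Known phase transitions rule out particular lattices, such as the grid $\Z^d$ for large $d$~\cite{GK}. They do not settle the question, because a constraint need not be bipartite and can have many short cycles. Short cycles are exactly what the analysis in~\cite{WYZ} exploits. One might therefore hope that a well-chosen constraint, or a well-chosen order, escapes these obstructions. We show that the room for this is small.

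\subsection{Contributions}

Let $d$ be the dimension of the span of $D$, and let $\Delta=|D|$ be the degree. To measure how tight the results are, we also allow each 1 to carry a weight $\lambda$, called the activity. The uniform distribution is the case $\lambda=1$. We prove the following.
\begin{enumerate}
\item No hard constraint of sufficiently large dimension exhibits SSM at $\lambda=1$. In fact, for large $d$, SSM fails for every $\lambda>C\log d/d$ (Theorem~\ref{thm:dim}). The grid exhibits SSM for $\lambda<e/(2d)$, so only the constant and the logarithm could be improved.
\item If a constraint of dimension at least two exhibits SSM at $\lambda=1$, then $x+y=z+w$ has at least $\delta\Delta^3$ solutions in $D$, for an absolute constant $\delta>0$ (Theorem~\ref{thm:energy}). Hence a constant fraction of $D$ lies in a generalized arithmetic progression of bounded rank and size $O(\Delta)$.
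\item At $\lambda=1$, SSM along self-avoiding walks fails for every constraint of dimension at least four, under every order of neighbors (Theorem~\ref{thm:four}).
\item In any dimension and under every order, SSM along self-avoiding walks fails whenever $10^7/\Delta\le\lambda\le1$ (Theorem~\ref{thm:degree}). Weitz's generic bound is about $e/\Delta$. So as $\Delta$ grows, branching matrices, potential functions and orders together can gain at most a constant factor over it.
\end{enumerate}
The first two results concern SSM itself, however it is proved. The last two confine the method of~\cite{WYZ} to dimension at most three and to bounded degree. All four are statements about mixing. They do not assert that any capacity is hard to compute.

\subsection{Related work}

Approximation schemes for capacities under mixing assumptions were given in~\cite{GaKa,Pavlov,MP}. Branching matrices come from~\cite{RSTVY}, and sufficient conditions in terms of the connective constant from~\cite{SSSY}.

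The closest negative results for the self-avoiding walk tree treat one lattice at a time. In~\cite{WYZ}, failure is proved for NAK under a homogeneous order of a particular form. Vera, Vigoda and Yang~\cite{VVY} proved failure on $\Z^2$ under every order when $\lambda>3.4$. We take from them the use of chordless walks, and the rule that separates opposite steps by two forward steps.

On the lattice itself, Galvin and Kahn~\cite{GK} proved that the grid has a phase transition at activities tending to zero with the dimension. Hadas and Peled~\cite{HP} lowered the bound to $O(\log d/d)$; see also the recent preprint~\cite{Crit}. Phase transitions on more general bipartite graphs at large activity are studied in~\cite{CHP}. We know of no earlier obstruction at $\lambda=1$ that covers all hard constraints of high dimension.

Our reduction to the grid uses John's ellipsoid~\cite{John} and the selection argument of Dvoretzky and Rogers~\cite{DR}. In Section~\ref{sec:energy} we connect two-phase gadgets through nearly independent terminals. This idea is familiar from Sly's hardness proof~\cite{Sly}.

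\section{Preliminaries}

\subsection{Codes from hard constraints}

\begin{Def}
A \emph{hard constraint} is a nonempty finite set $D$ of nonzero integer vectors with $D=-D$. In the lattice graph $\LD$, two integer points are adjacent when their difference lies in $D$. The \emph{degree} of $D$ is $\Delta=|D|$, and its \emph{dimension} is the dimension of its real span.
\end{Def}

For example, $D=\{\pm e_1,\dots,\pm e_n\}$ gives the grid $\Z^n$. The planar constraints $\pm\{(0,1),(1,1),(1,-1)\}$ and $\{-1,0,1\}^2\setminus\{0\}$ are RWIM and NAK.

\subsection{Spatial mixing}

Let $G$ be a locally finite graph and $U$ a finite set of vertices, with outer vertex boundary $\partial U$. A \emph{boundary condition} $\sigma$ is an independent subset of $\partial U$. Give weight $\lambda^{|I|}$ to each $I\subseteq U$ such that $I\cup\sigma$ is independent. Let $p^\sigma_{U,v}$ be the resulting probability that $v\in U$ is unoccupied.

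\begin{Def}
The graph $G$ exhibits \emph{SSM} at activity $\lambda$ if there are $\beta,\gamma>0$ such that, for all $U$, $v$, $\sigma$ and $\tau$,
\[
|p^\sigma_{U,v}-p^\tau_{U,v}|\le\beta\exp\bigl(-\gamma\,\mathrm{dist}(v,\sigma\triangle\tau)\bigr).
\]
\end{Def}

At $\lambda=1$ this is the definition used in~\cite{WYZ}. We say that an infinite graph has \emph{long-range influence} if there are a vertex $v$, a constant $c>0$ and finite sets $U_1\subset U_2\subset\cdots$ exhausting the graph, such that each $U_i$ has two boundary conditions whose probabilities at $v$ differ by at least $c$.

\begin{Prop}\label{prop:induced}
If an induced subgraph $H$ of $G$ has long-range influence at activity $\lambda$, then $G$ does not exhibit SSM at $\lambda$.
\end{Prop}

\begin{proof}
Leave the boundary vertices outside $H$ unoccupied. The probabilities in $G$ then equal those in $H$. Balls of $G$ are finite, so the distance in $G$ from $v$ to $H\setminus U_i$ tends to infinity.
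\end{proof}

\subsection{Self-avoiding walk tree}

Order the neighbors of every vertex. The tree $\saw$ consists of self-avoiding walks from a fixed root. A walk is deleted, together with its extensions, if it leaves some vertex $w$ through a neighbor $u$ and later visits a neighbor of $w$ that ranks above $u$. SSM on these trees implies SSM on the graph, and is called \emph{SSM along self-avoiding walks}. Weitz~\cite{Weitz} proved it, for graphs of maximum degree $\Delta\ge3$, whenever
\begin{equation}\label{eq:weitz}
\lambda<\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}},\qquad\text{and in particular whenever }\lambda<\frac e\Delta .
\end{equation}

Call a walk in $\LD$ \emph{chordless} if no segment of two or more consecutive steps has its sum in $D\cup\{0\}$. A chordless walk is never deleted, even when the order is allowed to depend on the walk. The remaining vertices of $\saw$ can be fixed to be unoccupied, so we have the following.

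\begin{Prop}\label{prop:tree}
Suppose that for some $c>0$ and every $h\ge1$ there is a rooted tree of chordless walks, with all leaves at depth $h$, in which switching all leaves from unoccupied to occupied changes the probability at the root by at least $c$. Then $\saw$ does not exhibit SSM under any order.
\end{Prop}

On a rooted tree, let $R_v$ be the ratio of the probabilities that $v$ is occupied and unoccupied in its own subtree. Then
\begin{equation}\label{eq:rec}
R_v=\lambda\prod_{u\text{ child of }v}\frac1{1+R_u},
\end{equation}
with $R_u=0$ or $R_u=\infty$ at a leaf fixed to be unoccupied or occupied.

\section{Absence of SSM in high dimensions}

\begin{Thm}\label{thm:dim}
For every hard constraint $D$ of dimension $d$, the graph $\LD$ contains the grid $\Z^{\lceil d/4\rceil}$ as an induced subgraph. Consequently, there are absolute constants $C$ and $d_0$ such that, if $d\ge d_0$, then $\LD$ does not exhibit SSM at $\lambda=1$ or at any $\lambda>C\log d/d$.
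\end{Thm}

\subsection{Sublattice construction}

We work in the span of $D$. Choose the inner product for which the smallest ellipsoid containing $D$ is the unit ball. This ellipsoid is centered at the origin because $D=-D$. By John's theorem~\cite{John}, there are unit vectors $u_i\in D$ and weights $c_i>0$ such that $\sum_ic_iu_iu_i^{\mathsf T}$ is the identity. Taking traces gives $\sum_ic_i=d$.

\begin{Lem}\label{lem:john}
For $n=\lceil d/4\rceil$ there are linearly independent unit vectors $t_1,\dots,t_n\in D$ such that every nonzero integer combination of them, other than $\pm t_1,\dots,\pm t_n$, has length greater than $1$.
\end{Lem}

\begin{proof}
Suppose that $t_1,\dots,t_j$ have this property, where $0\le j<d/4$. Let $P$ be the orthogonal projection onto their span. Since $\sum_ic_i|Pu_i|^2=\mathrm{tr}\,P=j$, some $t=u_i$ satisfies $|Pt|^2\le j/d<1/4$. In particular $|t-Pt|^2>3/4$, so $t$ lies outside the span.

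Consider $kt+w$, where $k\ne0$ is an integer and $w$ is an integer combination of $t_1,\dots,t_j$. If $|k|\ge2$, then $|kt+w|^2\ge4|t-Pt|^2>3$. If $|k|=1$ and $w\neq0$, then $|w|\ge1$ and
\[
|kt+w|^2\ge1+|w|^2-2|Pt|\,|w|>1+|w|^2-|w|\ge1 .
\]
So we may take $t_{j+1}=t$.
\end{proof}

\subsection{Failure of SSM}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Every element of $D$ has length at most $1$. The lattice generated by $t_1,\dots,t_n$ therefore meets $D$ only in $\pm t_1,\dots,\pm t_n$, and it induces a copy of $\Z^n$.

By~\cite[Theorem~1.1]{HP}, there is an absolute constant $C'$ such that, for large $n$, the hard-core model on $\Z^n$ has at least two Gibbs measures whenever $\lambda>C'\log n/n$. On $\Z^n$, this is equivalent to the even and odd boundary conditions having different limiting probabilities at the origin (see~\cite[Section~1]{GK}). Thus $\Z^n$ has long-range influence, and Proposition~\ref{prop:induced} applies. Take $C=4C'$, and take $d_0$ large enough that $C\log d/d<1$ for $d\ge d_0$.
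\end{proof}

For $\lambda=1$, the theorem of Galvin and Kahn~\cite{GK} can replace~\cite{HP}. Any better bound for the grid carries over to all constraints in the same way.

\section{Additive structure forced by SSM}\label{sec:energy}

We now turn to constraints that may be two-dimensional. Throughout this section $\lambda=1$. The \emph{additive energy} $E(D)$ is the number of solutions of $x+y=z+w$ in $D$. It lies between $\Delta^2$ and $\Delta^3$.

\begin{Thm}\label{thm:energy}
There is an absolute constant $\delta>0$ such that every hard constraint of dimension at least two that exhibits SSM at $\lambda=1$ satisfies $E(D)\ge\delta\Delta^3$.
\end{Thm}

The Balog--Szemer\'edi--Gowers theorem and Freiman's theorem~\cite{TV} together say the following. A finite subset $A$ of a torsion-free abelian group with $E(A)\ge\delta|A|^3$ has $\Omega_\delta(|A|)$ elements in a generalized arithmetic progression of rank $O_\delta(1)$ and size $O_\delta(|A|)$. This gives a corollary.

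\begin{Cor}
If a hard constraint of dimension at least two exhibits SSM at $\lambda=1$, then $\Omega(\Delta)$ of its differences lie in a generalized arithmetic progression of rank $O(1)$ and size $O(\Delta)$. The implied constants are absolute.
\end{Cor}

If any two vertices of $\LD$ have at most $\kappa$ common neighbors, then $E(D)\le(\kappa+1)\Delta^2$. So the planar constraint $\pm\{(i,i^2):1\le i\le k\}$, for which $\kappa\le6$, lacks SSM when $k$ is large. Taking $\kappa=2$ covers the high-dimensional grid, and gives a second proof of the case $\lambda=1$ of Theorem~\ref{thm:dim}.

The assumption on the dimension is needed, because one-dimensional constraints always exhibit SSM. In that case two independent samples are both vacant on the free vertices of a separating window with probability bounded below, and the usual coupling applies.

To prove the theorem, we construct a fixed family of graphs with long-range influence. We then find one of them inside every lattice of small energy.

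\subsection{A network of hypercubes}

Let $N\ge1$ and $m>4N$. The vertices of the hypercube $Q_m$ are the subsets of $[m]$. For $r\in\{0,1,2,3\}$, put
\[
A_r=\bigl\{\{i\},\{i,m\}:\ rN<i\le(r+1)N\bigr\}.
\]
These $8N$ vertices are the \emph{terminals}. Each $A_r$ has $N$ terminals of even size and $N$ of odd size. The \emph{flip} $S\mapsto S\triangle\{m\}$ is an automorphism of $Q_m$ that exchanges the two parities and preserves each $A_r$.

Let $\nu^+$ be the law under which the even terminals are occupied independently with probability $1/2$ and the odd terminals are unoccupied. Let $\nu^-$ be its image under the flip.

\begin{Lem}\label{lem:cube}
Fix $N$. The law $\nu_m$ of the terminals in a uniform independent set of $Q_m$ can be written as
\[
\nu_m=\tfrac{1-\eta}2\,\nu^++\tfrac{1-\eta}2\,\nu^-+\eta\,\nu^0,
\]
where $\nu^0$ is a flip-invariant probability measure and $\eta\to0$ as $m\to\infty$.
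\end{Lem}

\begin{proof}
Korshunov and Sapozhenko~\cite{KS} proved that $Q_m$ has $(2\sqrt e+o(1))\,2^{2^{m-1}}$ independent sets.

Fix a pattern $\omega$ in the support of $\nu^+$, and fix $k\ge0$. Choose $k$ odd vertices at distance at least $4$ from one another and at least $2$ from all terminals. There are $(1-o(1))2^{(m-1)k}/k!$ choices. Occupy these vertices and no other odd vertex, and set the terminals according to $\omega$. Then $2^{m-1}-km-4N$ even vertices remain free. The number of independent sets obtained is
\[
(1-o(1))\,\frac{2^{-k}}{k!}\,2^{2^{m-1}}\nu^+(\omega).
\]
Sum this over $k\le k_0$, and add the corresponding count with the parities exchanged. A set counted on both sides has at most $2k_0$ vertices, and such sets are negligible. Letting $m\to\infty$ and then $k_0\to\infty$ gives $\nu_m\ge(1-o(1))(\nu^++\nu^-)/2$ pointwise. Both $\nu_m$ and $\nu^++\nu^-$ are flip-invariant, so the remainder is too.
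\end{proof}

Define the graph $H(N,m,n_1,n_2)$ as follows. Place a copy of $Q_m$ at each \emph{cell} $z\in\Z^2$. Give the grid edge $\{z,z+e_1\}$ the class $z_1\bmod2$, and give $\{z,z+e_2\}$ the class $2+(z_2\bmod2)$. For each grid edge of class $r$ and each $S\in A_r$, join the two copies of $S$ by a new path, called a \emph{link}. Horizontal links have $n_1$ interior vertices and vertical links have $n_2$. Every terminal lies on exactly one link.

\begin{Lem}\label{lem:network}
There are $N$ and $m$ such that $H(N,m,n_1,n_2)$ has long-range influence for all $2\le n_1,n_2\le6$.
\end{Lem}

\begin{proof}
\emph{Labels.} Take a square of cells centered at the origin. Let $U$ consist of their hypercubes and the interiors of all links that meet them. Sum over all vertices other than terminals. Each cell then contributes $\nu_m$. A link with $n$ interior vertices and end states $\omega,\omega'\in\{0,1\}$ contributes the Fibonacci number
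\[
Z_n(\omega,\omega')=F_{n+2-\omega-\omega'}\in[1,21].
\]
Using Lemma~\ref{lem:cube}, give each cell a label $s_z\in\{+,-,0\}$ that records which component of $\nu_m$ its terminals are drawn from. The weight of a labeling is the product of the mixture coefficients, multiplied by the expected product of the link factors.

If both ends of a grid edge have nonzero labels, the terminals on that edge are independent of all the others. The edge then contributes a separate factor. To compute it, let
\[
W=PZ_nP^{\mathsf T},\qquad P=\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix},
\]
with rows and columns indexed by $0,1$. The factor is $(W_{00}W_{11})^N$ for equal labels and $(W_{01}W_{10})^N$ for unequal labels. Cassini's identity gives $\det Z_n=\pm1$, so $\det W\ne0$. Hence the smaller factor is at most $\theta^N$ times the larger, for an absolute constant $\theta<1$.

If horizontal edges prefer unequal labels, exchange the names $+$ and $-$ in all odd columns. Do the same in all odd rows if vertical edges prefer unequal labels. Every grid edge now prefers equal labels. Choose $N$, and then $m$, so that
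\begin{equation}\label{eq:choice}
\sum_{\ell\ge4}\ell\,(6\theta^N)^\ell\le\frac1{10},\qquad \frac{2\eta}{1-\eta}\,21^{8N}\le1 .
\end{equation}
By the second condition, changing a label from $0$ to $-$ never decreases the weight.

\emph{Peierls argument.} Give the cells outside the square the label $+$. The resulting distribution on $U$ is a mixture of distributions with fixed boundary conditions.

Suppose that $s_0\ne+$. Let $X$ be the component of the origin in $\{z:s_z\ne+\}$, together with the finite components of its complement. The edge boundary of $X$ is dual to a cycle around the origin, and there are at most $\ell3^\ell$ such cycles of length $\ell$. Each boundary edge has label $+$ at its outer end and label $-$ or $0$ at its inner end.

Fix $X$ with $\ell$ boundary edges. Change every inner end with label $0$ to $-$. This map is at most $2^\ell$-to-one and does not decrease the weight. The weight now splits into an inside factor, an outside factor, and one factor for each boundary edge. Next exchange $+$ and $-$ throughout $X$. This map is injective. It preserves the inside factor by flip symmetry, and it multiplies each boundary factor by at least $\theta^{-N}$. Therefore $X$ occurs with probability at most $(2\theta^N)^\ell$. By~\eqref{eq:choice}, $\Pr[s_0\ne+]\le1/10$.

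\emph{Influence at the origin.} Let $v$ be an even terminal at the origin. Occupying $v$ reduces the factor of its link by a ratio of at most $2$. So, given $s_0=+$, it is occupied with probability at least $1/3$. Its overall probability of being occupied is thus at least $3/10$.

With outside labels $-$ instead, symmetry gives $\Pr[s_0=-]\ge9/10$, and then $v$ is occupied with probability at most $1/10$. Hence two fixed boundary conditions give probabilities at $v$ that differ by at least $1/5$, for every square.
\end{proof}

\subsection{Embedding the network}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Take $N$ and $m$ from Lemma~\ref{lem:network}, and put $K=m+16N$. Suppose that $E(D)<\delta\Delta^3$, where $\delta$ is chosen below in terms of $K$ only. We find an induced copy of some $H(N,m,n_1,n_2)$ in $\LD$.

\emph{Two extreme differences.} Take a linear map $\pi$ to $\R^2$ such that $\pi(D)$ spans $\R^2$. Choose $a,b\in D$ maximizing $|\det(\pi a,\pi b)|$, and change coordinates so that $\pi a=e_1$ and $\pi b=e_2$. By Cramer's rule, $\pi(D)\subseteq[-1,1]^2$. Put $\Lambda=\Z a+\Z b$ and $\|y\|=\|\pi y\|_\infty$.

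For $t\in D$, the set $\{y\in\Lambda:y+t\in D\}$ lies among the $25$ points of $\Lambda$ with $\|y\|\le2$. So there is $T\subseteq D$, with $|T|\ge2^{-25}\Delta$, on which this set is constant.

\emph{Generic differences.} Choose $t_1,\dots,t_K$ independently and uniformly from $T$. For $y\in\Lambda$ and nonzero $\varepsilon\in\{-1,0,1\}^K$, consider $y+\sum_i\varepsilon_it_i$. Call $(y,\varepsilon)$ \emph{bad} if this vector is zero, or if it lies in $D$ and $\varepsilon$ has at least two nonzero entries. A bad pair has $\|y\|\le K+1$, so there are at most $3^K(2K+3)^2$ candidates.

For a fixed candidate, the vector is zero with probability at most $1/|T|\le2^{25}/\Delta<2^{25}\delta$. The last step uses $E(D)\ge\Delta^2$.

Now suppose that $\varepsilon$ has at least two nonzero entries, and condition on all but two of the corresponding $t_i$. Let $r(u)$ count the pairs in $D^2$ with sum $u$, so that $\sum_ur(u)^2=E(D)$. Since $D=-D$, there is a fixed $c$ such that the vector lies in $D$ with probability at most
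\[
\frac1{|T|^2}\sum_{w\in D}r(w-c)\le\frac{\sqrt{\Delta E(D)}}{|T|^2}\le2^{50}\sqrt\delta .
\]
For small enough $\delta$, the union bound gives a choice with no bad pair. Fix such a choice.

For $y\in\Lambda$ and $S\subseteq[K]$, write $(y,S)$ for the point $y+\sum_{i\in S}t_i$. These points are distinct and have two properties.
\begin{enumerate}
\item[(i)] If $(y,S)$ and $(y',S')$ are adjacent, then $|S\triangle S'|\le1$ and $\|y-y'\|\le2$.
\item[(ii)] If $|S\triangle S'|\le1$, then their adjacency depends only on $y-y'$ and $|S|-|S'|$. It holds when $y=y'$ and $S\ne S'$, and when $S=S'$ and $y-y'\in\{\pm a,\pm b\}$.
\end{enumerate}

\emph{The network.} For a cell $z$, put $x_z=3z_1a+3z_2b$. The points $(x_z,S)$ with $S\subseteq[m]$ induce a hypercube. By (i), different hypercubes are not adjacent.

Assign to each of the $8N$ terminals $S$ two private indices $p,p'\in[K]\setminus[m]$. Put $S'=S\cup\{p\}$ and $S''=S\cup\{p,p'\}$. For a horizontal grid edge that starts at $x=x_z$ and uses the terminal $S$, consider the path
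\[
(x,S'),\ (x,S''),\ (x+a,S''),\ (x+2a,S''),\ (x+3a,S''),\ (x+3a,S').
\]
For a vertical edge, use $b$ in place of $a$.

By (i), the only edges from this path to the hypercubes join its two ends to $(x,S)$ and $(x+3a,S)$. Paths for different terminals differ in at least two indices, so they are not adjacent. Paths for the same terminal lie over vertex-disjoint grid edges, so their $\Lambda$-coordinates are at distance at least $3$. They are not adjacent either.

A path may have chords. By (ii), the pattern of chords is the same in all horizontal paths, and the same in all vertical paths. Replace each path by a shortest path between its ends within its six vertices. The result is an induced copy of $H(N,m,n_1,n_2)$ with $2\le n_1,n_2\le6$. Lemma~\ref{lem:network} and Proposition~\ref{prop:induced} finish the proof.
\end{proof}

\section{Absence of SSM along self-avoiding walks from dimension four}

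On the self-avoiding walk tree, the obstruction appears in a small explicit dimension.

\begin{Thm}\label{thm:four}
Let $D$ be a hard constraint of dimension at least four. At $\lambda=1$, the tree $\saw$ of $\LD$ does not exhibit SSM under any order. The same holds in any dimension if some facet of the convex hull of $D$ contains at least five elements of $D$.
\end{Thm}

The second statement covers the three-dimensional versions of NAK and RWIM. These are $\{-1,0,1\}^3\setminus\{0\}$ and $\{\pm e_1,\pm e_2\}\times\{-1,0,1\}$, and they have facets with nine and six elements.

\subsection{Subtree construction}

Let $T_M$ be the tree generated by the branching matrix
\[
M=\begin{pmatrix}3&2&0\\0&1&3\\3&1&0\end{pmatrix}.
\]
That is, the root has type $1$, and a vertex of type $i$ has $M_{ij}$ children of type $j$.

\begin{Lem}\label{lem:facets}
Under either hypothesis of Theorem~\ref{thm:four}, the tree of chordless walks contains $T_M$ as a rooted subtree.
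\end{Lem}

\begin{proof}
Each facet of the convex hull lies in a hyperplane $f=1$, where $f$ is linear and $|f|\le1$ on $D$. A walk whose steps all lie in one facet is chordless, since $f\ge2$ on the sum of two or more steps. A facet with five elements therefore gives a $5$-ary tree, which contains $T_M$.

Now let the dimension be $d\ge4$. Take two facets, with functionals $f$ and $g$, that meet in a face of dimension $d-2$. This face has at least three vertices $r_1,r_2,r_3$. Let $a$ be a vertex of the first facet only, and $b$ a vertex of the second only. All five points belong to $D$.

Consider the walks with steps in $\{r_1,r_2,r_3,a,b\}$ in which any step $a$ and any step $b$ have at least two $r$-steps between them. Take a segment of two or more steps. If it omits $a$ or omits $b$, its steps lie in one facet. Otherwise it contains two $r$-steps. The functional $f+g$ equals $2$ on each $r_i$ and is nonnegative on $a$ and $b$, so it is at least $4$ on the sum of the segment. In both cases the sum lies outside $D\cup\{0\}$.

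Give a walk type $2$ if its last step is $a$ or $b$. Give it type $3$ if it ends with $a$ or $b$ followed by exactly one $r$-step. Give it type $1$ otherwise. Counting the permitted next steps gives the matrix $M$.
\end{proof}

\subsection{Lower bound on the influence}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Cut $T_M$ at depth $h$, and fix all leaves to the same state. By~\eqref{eq:rec}, the ratios of the three types evolve from one level to the next by the decreasing map
\[
\Phi(x,y,z)=\left(\frac1{(1+x)^3(1+y)^2},\ \frac1{(1+y)(1+z)^3},\ \frac1{(1+x)^3(1+y)}\right).
\]
Put $L=(0.190,\,0.220,\,0.265)$ and $L'=(0.398,\,0.404,\,0.486)$. Direct evaluation gives, coordinate by coordinate,
\begin{align*}
\Phi(L)&\ge(0.3986,\ 0.4049,\ 0.4864)\ge L',\\
\Phi(L')&\le(0.1857,\ 0.2171,\ 0.2607)\le L .
\end{align*}
At the leaves, the two boundary conditions give the vectors $(0,0,0)\le L$ and $(\infty,\infty,\infty)\ge L'$. By induction, at every level one of the two vectors is at most $L$ and the other is at least $L'$. The probabilities at the root therefore differ by at least $1/1.190-1/1.398>0.12$, for every $h$. Now apply Lemma~\ref{lem:facets} and Proposition~\ref{prop:tree}.
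\end{proof}

\section{Absence of SSM along self-avoiding walks for large degree}

The last result makes no assumption on the dimension or on the additive structure of $D$.

\begin{Thm}\label{thm:degree}
Let $D$ be a hard constraint of degree $\Delta$, and let $10^7/\Delta\le\lambda\le1$. Then the tree $\saw$ of $\LD$ does not exhibit SSM at activity $\lambda$ under any order.
\end{Thm}

By~\eqref{eq:weitz}, the dependence on $\Delta$ is optimal. We have not tried to optimize the constant. The theorem also covers one-dimensional constraints, which exhibit SSM on the lattice, so it has no counterpart for $\LD$ in this generality.

\subsection{Subtree construction}

A vertex visited long ago may still be adjacent to many points ahead of the walk. We limit this by forcing occasional steps to be among the largest available. Let $\val(n)$ be the exponent of $2$ in $n$, and put
\[
w_{2n-1}=1,\qquad w_{2n}=4^{-\val(n)}\qquad(n\ge1).
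\]

\begin{Lem}\label{lem:ruler}
There is an infinite rooted tree of chordless walks in which every vertex at depth $j-1$ has at least $\Delta w_j/144$ children.
\end{Lem}

\begin{proof}
Order the integer vectors lexicographically. Let $D^+$ be the set of the $m=\Delta/2$ positive elements of $D$, and let $B_k$ consist of its $k$ largest elements. We use only steps in $D^+$, so no segment sums to zero. The key observation is:
\begin{quote}
if a segment of two or more steps contains a step in $B_k$ and its sum lies in $D$, then its sum lies in $B_{k-1}$.
\end{quote}
This holds because the sum is strictly larger than each of its steps.

Put $k_n=\lceil m/(36\cdot4^{\val(n)})\rceil$. We use walks with steps $s_1,t_1,s_2,t_2,\dots$, where $s_n\in D^+$ and $t_n\in B_{k_n}$. Suppose that the first $n-1$ pairs form a chordless walk. Fix $t\in B_{k_n}$. We count the $s\in D^+$ for which appending $s,t$ creates a chord. The new segments have sums $s+t$, $u+s$ and $u+s+t$, where $u$ is the sum of a nonempty suffix of the old walk.

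By the observation, the condition $s+t\in D$ excludes at most $k_n-1<m/36$ values of $s$.

For each $1\le i<n$, exactly two suffixes contain $t_{n-i},\dots,t_{n-1}$ and no earlier $t$-step. One of these $i$ consecutive indices is divisible by $2^{\lfloor\log_2i\rfloor}$. So, for each of the two suffixes, each of the conditions $u+s\in D$ and $u+s+t\in D$ excludes fewer than $4^{-\lfloor\log_2i\rfloor}m/36$ values of $s$.

Since $\sum_{i\ge1}4^{-\lfloor\log_2i\rfloor}=2$, fewer than $(1+4\cdot2)m/36=m/4$ values of $s$ are excluded in total. Hence less than a quarter of the pairs in $D^+\times B_{k_n}$ create a chord. It follows that at least $m/2$ values of $s$ can each be completed by at least $k_n/2$ values of $t$. Keep these extensions. Both counts are at least the bounds stated.
\end{proof}

\subsection{Lower bound on the influence}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Cut the tree of Lemma~\ref{lem:ruler} at depth $h$. We prune it so that every vertex at depth $j-1$ has exactly $c_j$ children, choosing the numbers $c_j$ from the bottom up. Let $x_j$ and $x_j'$ be the ratios at depth $j$ when the leaves are unoccupied and occupied, respectively.

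Take $c_h=1$, so that $x_{h-1}=\lambda$ and $x_{h-1}'=0$. For $j=h-1,\dots,1$, take
\[
c_j=\min\bigl\{\lceil\Delta w_j/144\rceil,\ \lfloor9/x_j\rfloor\bigr\}.
\]
Then $x_{j-1}=\lambda(1+x_j)^{-c_j}$, and likewise for $x'_{j-1}$. All ratios above the leaves are at most $\lambda\le1$, so $c_j\ge1$. Since $c_jx_j\le9$, we have $x_j\ge\lambda e^{-9}$ for all $j<h$. Using $\lambda\Delta\ge10^7>1152\,e^9$, we obtain
\begin{equation}\label{eq:gain}
c_jx_j\ge\min\bigl\{\lambda\Delta w_je^{-9}/144,\ 8\bigr\}\ge8w_j\qquad(1\le j<h).
\end{equation}

Put $\xi_j=\min\{1,|\ln x_j-\ln x_j'|\}$, so that $\xi_{h-1}=1$. We have $|x_j-x_j'|\ge x_j(1-e^{-\xi_j})\ge x_j\xi_j/2$. Together with~\eqref{eq:gain}, this gives
\[
|\ln x_{j-1}-\ln x_{j-1}'|=c_j\bigl|\ln(1+x_j)-\ln(1+x_j')\bigr|\ge\frac{c_j}2|x_j-x_j'|\ge2w_j\xi_j .
\]
Thus $\xi_{j-1}\ge\min\{1,2w_j\xi_j\}$. Iterating,
\[
\xi_0\ge\min_{0\le J<h}\ \prod_{j=1}^J2w_j=\min_{0\le J<h}\ 2^J\,4^{-\sum_{n\le J/2}\val(n)}\ge1,
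\]
because $\sum_{n\le k}\val(n)\le k$.

It follows that $|x_0-x_0'|\ge\lambda e^{-9}/2$. The probabilities at the root therefore differ by at least $\lambda e^{-9}/8$, for every $h$. Proposition~\ref{prop:tree} completes the proof.
\end{proof}

\section{Conclusions}

For uniformly distributed codewords of a hard constraint, SSM along self-avoiding walks is possible only in dimension at most three and with bounded degree. SSM itself is possible only in bounded dimension, and from dimension two on it requires additive energy of order $\Delta^3$.

The results leave two cases undecided. One is whether any three-dimensional constraint exhibits SSM along self-avoiding walks, with the grid $\Z^3$ as the natural test. The other is which planar constraints of large degree and large energy exhibit SSM, such as those that impose long run-length limits in both directions.

\begin{thebibliography}{99}
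\bibitem{CHP} S. Cannon, T. Helmuth and W. Perkins. Pirogov--Sinai theory beyond lattices. arXiv:2411.07809.
\bibitem{Crit} The critical activity of the lattice hard-core model. Preprint, arXiv:2612.37337, 2026.
\bibitem{DR} A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. \emph{Proc. Natl. Acad. Sci. USA} 36, 1950.
\bibitem{GK} D. Galvin and J. Kahn. On phase transition in the hard-core model on $\Z^d$. \emph{Combin. Probab. Comput.} 13, 2004.
\bibitem{GaKa} D. Gamarnik and D. Katz. Sequential cavity method for computing free energy and surface pressure. \emph{J. Stat. Phys.} 137, 2009.
\bibitem{HP} D. Hadas and R. Peled. On the critical fugacity of the hard-core model on regular bipartite graphs. arXiv:2603.27144, 2026.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 1948.
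\bibitem{KS} A. D. Korshunov and A. A. Sapozhenko. The number of binary codes with distance 2. \emph{Problemy Kibernet.} 40, 1983.
\bibitem{MP} B. Marcus and R. Pavlov. Computing bounds for entropy of stationary $\Z^d$ Markov random fields. \emph{SIAM J. Discrete Math.} 27, 2013.
\bibitem{Pavlov} R. Pavlov. Approximating the hard square entropy constant with probabilistic methods. \emph{Ann. Probab.} 40, 2012.
\bibitem{RSTVY} R. Restrepo, J. Shin, P. Tetali, E. Vigoda and L. Yang. Improved mixing condition on the grid for counting and sampling independent sets. \emph{Probab. Theory Related Fields} 156, 2013.
\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v{S}tefankovi\v{c} and Y. Yin. Spatial mixing and the connective constant: optimal bounds. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem{Sly} A. Sly. Computational transition at the uniqueness threshold. In \emph{FOCS}, 2010.
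\bibitem{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{VVY} J. C. Vera, E. Vigoda and L. Yang. Improved bounds on the phase transition for the hard-core model in 2-dimensions. arXiv:1306.0431.
\bibitem{WYZ} Y.-K. Wang, Y. Yin and S. Zhong. Approximate capacities of two-dimensional codes by spatial mixing. arXiv:1401.4831, 2014.
\bibitem{Weitz} D. Weitz. Counting independent sets up to the tree threshold. In \emph{STOC}, 2006.
\end{thebibliography}

\end{document}
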